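# Forgetting without dissipation, and the price of time reversal symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Hamiltonian Echo Learning (RHEL) trains sequence models that do not dissipate. These models retain old inputs by construction, yet most tasks also require discarding them. We ask how many undamped state variables $d$ it takes to imitate a fading-memory linear filter for $K$ time steps. For *every* square-summable filter, we find the limit of the optimal error when $d/\sqrt K$ converges. The limit is a squared projection onto the multiples of a singular inner function, and it is reached by gathering the frequencies into clusters. For the leaky integrator we solve the problem exactly at every $d$ and $K$: no choice of frequencies beats polynomial least squares. We then impose the time-reversal invariant readout assumed in the theory of RHEL. The optimal error now obeys a water-filling law in $d/K$, again for every filter. A symmetric Hamiltonian unit therefore needs order $K$ oscillators for a task that order $\sqrt K$ can perform once their momenta are read out.

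## 1 Introduction

A physical system can only learn functions that its physics allows it to represent. Building on Hamiltonian Echo Backpropagation [2], Pourcel and Ernoult [1] showed that *Hamiltonian Recurrent Units* (HRUs) compute their own loss gradients when they are bounced back and nudged. They trained stacks of these units, called *Hamiltonian State Space Models* (HSSMs), on sequences of about 50,000 steps.

Their theory assumes that the dynamics are conservative and that both the dynamics and the cost are invariant under time reversal. They note that the first assumption limits expressivity, and suggest placing a dissipative system inside a larger conservative one as a remedy.

*How much larger must that system be, and what does the second assumption add to its size?* Consider the leaky integrator $x_{k+1}=\rho x_k+u_k$. One dissipative neuron computes it forever. Finitely many undamped oscillators can imitate it only for a while, by making their responses to old inputs cancel. Short range dependencies thus become harder for these models as sequences get longer.

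We answer both questions for linear models, with the following contributions:

- We determine the limiting optimal error of undamped models for every square-summable target (Theorem 3.1). A cluster of $a\sqrt K$ coinciding frequencies acts as a singular inner factor of mass $a^2/2$, while diffusely spread frequencies contribute nothing. The best arrangement depends on the target, and every arrangement of clusters is the best one for some target.
- For the leaky integrator, we give the optimal error in closed form at every finite size and horizon (Theorem 3.2).
- We determine the limiting optimal error of time-reversal symmetric models, again for every target (Theorem 3.3). The symmetry raises the required size from order $\sqrt K$ to order $K$. RHEL does not need a symmetric readout, so this cost can be avoided (Remark 1).

## 2 Problem statement

### 2.1 Notations & model description

**Notations.** We identify a square-summable sequence $(h_t)_{t\ge0}$ with the function $h(z)=\sum_t h_tz^t$ in the Hardy space $H^2$, with $\|h\|^2=\sum_t|h_t|^2$. The unit circle is $\mathbb T$, and $\Pi_W$ is the orthogonal projection onto $W$. For a state $\Phi=(\phi,\pi)$ we write $\Sigma_z\Phi=(\phi,-\pi)$ and $\Sigma_x\Phi=(\pi,\phi)$.

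**Linear HRUs.** The linear unit of [1, 3] applies the leapfrog integrator with step $\delta$ to
$$H=\tfrac12\|\pi\|^2+\tfrac12\phi^\top A\phi-\phi^\top Bu,$$
where $A$ is diagonal and positive. With a scalar input and a linear readout, it takes the form
$$\Phi_0=0,\qquad \Phi_{k+1}=M\Phi_k+bu_k,\qquad y_k=c^\top\Phi_k. \tag{1}$$
We call any real system (1) a *model*. Its *size* is the dimension of $\Phi$, which is twice the number of oscillators for an HRU. Its *kernel* is $f_t=c^\top M^tb$, so that $y_k=\sum_{t<k}f_tu_{k-1-t}$. A direct term $Du_k$ only affects the dependence on the current input, and we omit it from both model and target.

**Assumptions.** A model is *undamped* if all eigenvalues of $M$ lie on $\mathbb T$. The eigenvalues of a symplectic matrix come in reciprocal pairs, so every linear HRU without an exponentially growing mode is undamped. The same holds for stacks with linear couplings and skip connections, since $M$ is then block triangular. It also holds for the linearization of a nonlinear HSSM at a rest state with no exponentially growing mode.

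A model is *time-reversal symmetric* if
$$M\Sigma_zM=\Sigma_z,\qquad M\Sigma_zb=-b,\qquad \Sigma_zc=c. \tag{2}$$
The first two identities say that a bounced step retraces itself, which is true of every HRU. The third says that the readout ignores momenta. For a squared-error cost, this is the invariance assumed in [1], whose architecture reads out positions only.

### 2.2 Forgetting as constrained optimization

**Problem formulation.** The target is $y_k^\star=\sum_{t<k}h_tu_{k-1-t}$ for a real $h\in H^2$. Under white noise of unit variance,
$$\max_{k\le K}\ \mathbb E\,(y_k-y_k^\star)^2=\sum_{t<K}(f_t-h_t)^2. \tag{3}$$
Let $E_{K,d}(h)$ be the infimum of (3) over undamped models of size at most $d$. Let $E^{\rm sym}_{K,d}(h)$ be its infimum over time-reversal symmetric models of size at most $d$, stable or not.

**Dissipative baseline.** If $h$ comes from a stable linear system, a dissipative model of fixed size has zero error at every horizon. Any growth of $d$ with $K$ is therefore caused by the assumptions above.

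## 3 The cost of forgetting

### 3.1 Arbitrary targets & singular inner functions

A *profile* is a family $a=(a_\zeta)_{\zeta\in\mathbb T}$ of nonnegative numbers with $a_{\bar\zeta}=a_\zeta$ and $|a|:=\sum_\zeta a_\zeta<\infty$. It describes a model with about $a_\zeta\sqrt K$ eigenvalues at $\zeta$. We attach to it the inner function
$$\Theta_a(z)=\exp\Big(-\frac12\sum_\zeta a_\zeta^2\,\frac{\zeta+z}{\zeta-z}\Big).$$

> **Theorem 3.1.** Let $h\in H^2$ be real, and let $K\to\infty$ with $d/\sqrt K\to\alpha\in[0,\infty)$. Then
> $$E_{K,d}(h)\longrightarrow\min_{|a|\le\alpha}\ \big\|\Pi_{\Theta_aH^2}\,h\big\|^2 .$$
> The limit is the same if only single linear HRUs, with positions and momenta read out, are allowed.

*Proof sketch.* The best error for a given spectrum is the squared norm of the projection of $h$ onto the polynomials of degree below $K$ that vanish on that spectrum. We must find the limit of these spaces.

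We build such polynomials as products of three factors. The first vanishes on one chosen cluster and uses almost all of the available degree. The second vanishes on the other clusters. The third vanishes on the diffuse frequencies and tends to $1$. Each product converges to an inner function with nearly the right mass at the chosen cluster, and Beurling's theorem lets us take the greatest common divisor over all choices. See App. A.4.

### 3.2 Exact solution for the leaky integrator

For $0<\rho<1$, let $h^\rho_t=\rho^t$ and $\tau=(1+\rho)/(1-\rho)$.

> **Theorem 3.2.** For all $1\le d<K$, $E_{K,d}(h^\rho)$ equals the least-squares error of fitting $\rho^t$ on $\{0,\dots,K-1\}$ by a polynomial in $t$ of degree below $d$. Explicitly,
> $$E_{K,d}(h^\rho)=(1-\rho)^{2d}\sum_{t=d}^{K-1}\frac{\rho^{2(K-1-t)}}{\binom td\binom{t+d}d}\Bigg[\sum_{i=0}^{t-d}\binom{i+d-1}{i}\binom{t-i}{d}\rho^i\Bigg]^2. \tag{4}$$
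> For even $d$, this is also the infimum over single linear HRUs. If $K\to\infty$ and $d/\sqrt K\to\alpha$, then
> $$E_{K,d}(h^\rho)\big/\|h^\rho\|^2\longrightarrow e^{-\tau\alpha^2}. \tag{5}$$

*Proof sketch.* For any spectrum we construct $K-d$ polynomials that vanish on it and satisfy Bessel's inequality. They are orthonormal when all eigenvalues coincide. A Riccati recursion shows that each of them has the smallest modulus at $\rho$ when all eigenvalues equal $1$. See App. A.2–A.3.

### 3.3 Time-reversal symmetric readouts

Let $\hat h(\omega)=\sum_t h_t\sin\big((t+\frac12)\omega\big)$, so that $\|h\|^2=\frac2\pi\int_0^\pi\hat h^2$.

> **Theorem 3.3.** Let $h\in H^2$ be real, and let $K\to\infty$ with $d/K\to\beta\in[0,1]$. Then
> $$E^{\rm sym}_{K,d}(h)\longrightarrow\min_{\Omega\subset[0,\pi],\ |\Omega|=\beta\pi}\ \frac2\pi\int_{[0,\pi]\setminus\Omega}\hat h(\omega)^2\,d\omega .$$
> The limit is reached by undamped linear HRUs with position readouts.

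*Proof sketch.* By (2), the kernel extends to negative times as an odd function about $t=-\frac12$. The response to recent inputs then sits in the middle of the window on which the kernel is constrained, whereas clusters are only effective near the end of such a window. A rank bound for Toeplitz matrices makes this quantitative, and a Fourier series matches it. See App. A.5.

**Remark 1 (RHEL can train momentum readouts).** If a forward step has the symplectic Jacobian $M_k$, the matching echo step has Jacobian $\Sigma_zM_k^{-1}\Sigma_z=\Sigma_xM_k^\top\Sigma_x$. Nudge the echo $\Phi^e$ by $\epsilon\Sigma_x\nabla\ell(\Phi_k)$, as in the explicit variant given in the appendix of [1]. Then $\Sigma_x\partial_\epsilon\Phi^e|_{\epsilon=0}$ obeys the backpropagation recursion, whether or not the cost $\ell$ is invariant.

## 4 Examples

**Foreword.** This section evaluates the formulas above. It involves no training runs.

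**The two scaling laws hold for every target.** Take the profile with a single cluster $a_1=\alpha$, and let $L_t$ be the Laguerre polynomials. Then
$$\|\Pi_{\Theta_aH^2}h\|^2=\int_{\alpha^2}^\infty\Big(\sum_t h_tL_t(x)\Big)^2e^{-x}\,dx. \tag{6}$$
Indeed, $\sum_t\rho^tL_t(x)=(1-\rho)^{-1}e^{-x\rho/(1-\rho)}$. The bounded bilinear forms on the two sides therefore both equal $\Theta_a(\rho)\Theta_a(\rho')/(1-\rho\rho')$ on the pair $(h^\rho,h^{\rho'})$, and these sequences span a dense subspace.

The integral (6) tends to $0$ as $\alpha\to\infty$, while Theorem 3.1 gives $\|h\|^2$ at $\alpha=0$. Likewise, Theorem 3.3 gives $\|h\|^2$ at $\beta=0$ and $0$ at $\beta=1$. This proves the following.

> **Corollary 4.1.** Fix a real $h\ne0$ in $H^2$ and $0<\eta<1$. The least size achieving error $\eta\|h\|^2$ satisfies $d\asymp\sqrt K$ for undamped models and $d\asymp K$ for time-reversal symmetric models.

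**Dissipative state space models.** Let $h_t=v^\top\Lambda^tw$, where $\Lambda$ has spectral radius below $1$. Expanding in the orthonormal basis $(z^k\Theta_a)_{k\ge0}$ of $\Theta_aH^2$ gives
$$\|\Pi_{\Theta_aH^2}h\|^2=\sum_{k\ge0}\big(v^\top\Lambda^k\,\Theta_a(\Lambda)\,w\big)^2 .$$
The limiting error is thus the energy of the target after its input vector has been multiplied by an explicit matrix exponential.

**Every profile is optimal for some target.** Given $a\neq0$, take $h=1-\Theta_a(0)\Theta_a$. The profile $a'$ has zero error exactly when
$$\bar h\,\Theta_{a'}=\Theta_{a'}-\Theta_a(0)\,\Theta_{a'}/\Theta_a$$
belongs to $zH^2$. This holds for $a'=a$. It also forces $\Theta_a$ to divide $\Theta_{a'}$, that is, $a'\ge a$. Hence $a$ is the only minimizer at $\alpha=|a|$. In particular, making all frequencies collide is not optimal in general.

**Orders of magnitude.** For the leaky integrator,
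$$\hat h^\rho(\omega)=\frac{(1+\rho)\sin(\omega/2)}{(1-\rho)^2+4\rho\sin^2(\omega/2)}\le\frac{1+\rho}{4\sqrt\rho\,(1-\rho)} .$$
The limiting relative error of a symmetric model is therefore at least $1-\beta(1+\rho)^3/(8\rho(1-\rho))$. Table 1 compares this bound with (5).

| $\rho$ | Dissipative | Undamped | Time-reversal symmetric |
|---|---|---|---|
| 0.5 | 1 | ≈ 196 | ≳ 26,600 |
| 0.9 | 1 | ≈ 78 | ≳ 4,700 |
| 0.99 | 1 | ≈ 24 | ≳ 450 |

*Table 1: Size needed for a relative squared error of 10%, according to the limiting formulas, at the longest sequence length of [1], $K=49{,}920$.*

## 5 Discussion

**Limitations.** Our theorems concern linear models with one input and one output. For a nonlinear HSSM they constrain only the linear response at rest. Theorem 3.3 covers a single HRU, since a stack need not satisfy (2). We also count state variables and ignore numerical precision. Nearly coincident frequencies require very large readout weights, and reversible networks of finite precision face a separate obstacle to forgetting [4].

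**Related work.** The closest mathematical results come from Turán's power sum method. Following Halász, work of Kós [5], Denisov [6] and Erdélyi [7] bounds an exponential sum at the endpoint of an interval, and Totik [8] studies the dual question for polynomials with prescribed zeros. This corresponds to the single target $h=(1,0,0,\dots)$, for which the scale $d^2/K$ is classical. Zhang [9] recently obtained extrapolation bounds of optimal order. It is also well known that polynomials approximate a decaying exponential with degree about the square root of the interval length [10]. To our knowledge, the limit for general targets and the exact optimum for $0<\rho<1$ are new.

Several of our tools have precedents. The rational filter in Lemma A.5 is the discrete form of the frequency elimination used in [9]. The identity (8) is a weighted relative of the fact that the identity minus the continuous Cesàro operator is an isometry [11]. Lemma A.4 is modelled on the Schur algorithm, and the subsampling in Lemma A.6 is Turán's.

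In sequence modelling, François, Orvieto and Bach [12] bound how well a stable linear recurrence recalls a distant input. Our question is the complementary one. Bath compression with damped modes is studied in [13]. Echo learning has been extended to certain dissipative systems [14, 15], and our results measure what such extensions can save.

**Future work.** With several inputs, we expect matrix-valued inner functions to replace $\Theta_a$. We do not know whether gradient descent finds the clustered spectra.

**Conclusion.** Without dissipation, a linear model needs order $\sqrt K$ state variables to forget over $K$ steps. A time-reversal invariant readout raises this to order $K$. Reading out the momenta removes the second cost and is compatible with echo learning.

## A Supplementary material

### A.1 Definitions & duality

**Summary.** We recall the facts we use about $H^2$, then restate the problem in terms of polynomials with prescribed zeros.

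**Standard facts [16].** For a finite positive measure $\mu$ on $\mathbb T$, let
$$S[\mu](z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big).$$
If $\mu$ is singular, then $S[\mu]$ is inner: it has modulus $1$ almost everywhere on $\mathbb T$. Up to unimodular constants, its inner divisors are the $S[\mu']$ with $\mu'\le\mu$. For singular measures $\mu_i$ with finite supremum $\mu$, we have $\bigcap_iS[\mu_i]H^2=S[\mu]H^2$.

By Beurling's theorem, every nonzero closed subspace of $H^2$ that is invariant under multiplication by $z$ equals $\Psi H^2$ for some inner $\Psi$. Finally, $\langle g,h^\rho\rangle=g(\rho)$ and $\Pi_{\Psi H^2}h^\rho=\overline{\Psi(\rho)}\,\Psi h^\rho$.

For a multiset $Z=\{\zeta_1,\dots,\zeta_d\}\subset\mathbb T$, define
$$q_Z(z)=\prod_j(1-\bar\zeta_jz),\qquad W_K(Z)=\{P:\ \deg P<K,\ q_Z\text{ divides }P\}.$$
Adding points to $Z$ shrinks $W_K(Z)$.

> **Lemma A.1.** An undamped model with spectrum $Z$ has error (3) at least $\|\Pi_{W_K(Z)}h\|^2$. Conversely, let $Z$ be closed under conjugation, with even multiplicities at $\pm1$ and $|Z|<K$. Then undamped linear HRUs of size $|Z|$ come arbitrarily close to this value.

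*Proof.* The spectrum of a real matrix is closed under conjugation. For $P\in W_K(Z)$, the Cayley–Hamilton theorem gives $\sum_tP_tf_t=c^\top P(M)b=0$. So $(f_t)_{t<K}$ is orthogonal to $W_K(Z)$, which gives the lower bound.

For the converse, take an oscillator with stiffness $4\delta^{-2}\sin^2(\omega/2)$, where $0<\omega<\pi$, and with unit input weight. Its leapfrog step has
$$M=\begin{pmatrix}\cos\omega&\delta\cos^2(\omega/2)\\-4\delta^{-1}\sin^2(\omega/2)&\cos\omega\end{pmatrix},\qquad b=\begin{pmatrix}\delta^2/2\\ \delta\end{pmatrix}.$$
Its position and momentum kernels are
$$\frac{\delta^2}{2}\,\frac{\sin((t+\frac12)\omega)}{\sin(\omega/2)},\qquad \delta\,\frac{\cos((t+\frac12)\omega)}{\cos(\omega/2)}. \tag{7}$$
For distinct frequencies $\omega_j$, these kernels span the orthogonal complement of $W_K(\{e^{\pm i\omega_j}\})$ in $\mathbb C^K$. The best readout then attains the bound. Any $Z$ as in the statement is a limit of such spectra. The projection is continuous in $Z$, because $W_K(Z)$ has the basis $(z^iq_Z)_{i<K-|Z|}$. ∎

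### A.2 A Bessel family of annihilators

**Summary.** We prove a polynomial inequality (Lemma A.2) and use it to construct explicit elements of $W_K(Z)$ (Corollary A.3).

Write $t^{\underline m}=t(t-1)\cdots(t-m+1)$. For a polynomial $u$, define the seminorm $\|u\|_{(n)}^2=\sum_tt^{\underline{2n}}|u_t|^2$.

> **Lemma A.2.** Let $p=\prod_{j=1}^n(z-\zeta_j)$ with all $\zeta_j\in\mathbb T$. For every polynomial $v$, with $n$-th derivative $v^{(n)}$,
> $$\|p\,v^{(n)}\|\le\|pv\|_{(n)} .$$
> Equality holds if all the $\zeta_j$ coincide.

*Proof.* We first show that if $n\ge1$, $|\zeta|=1$ and $u=(z-\zeta)w$, then
$$\|u'-(2n-1)w\|_{(n-1)}=\|u\|_{(n)}. \tag{8}$$
With $m=2n-2$, the squares of the two sides are
$$\sum_tt^{\underline m}\,\big|(t-m)w_t-\zeta(t+1)w_{t+1}\big|^2\qquad\text{and}\qquad\sum_tt^{\underline{m+2}}\,|w_{t-1}-\zeta w_t|^2 .$$
In both sums, $|w_t|^2$ has coefficient $t^{\underline{m+1}}(2t-m)$ and $-2\,\mathrm{Re}(w_t\overline{\zeta w_{t+1}})$ has coefficient $(t+1)^{\underline{m+2}}$. This proves (8).

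We now induct on $n$, the case $n=0$ being trivial. Put
$$u=pv,\qquad p_1=\frac p{z-\zeta_1},\qquad v_1=(z-\zeta_1)v'-(n-1)v .$$
Leibniz's rule gives $p_1v_1^{(n-1)}=pv^{(n)}$. By induction, $\|pv^{(n)}\|\le\|p_1v_1\|_{(n-1)}$. Moreover,
$$p_1v_1=u'-\frac{n\,u}{z-\zeta_1}-\sum_{j\ge2}\frac u{z-\zeta_j}.$$
The weights $n,1,\dots,1$ sum to $2n-1$. So $p_1v_1$ is a convex combination of the polynomials $u'-(2n-1)u/(z-\zeta_j)$, each of which has seminorm $\|u\|_{(n)}$ by (8). The triangle inequality concludes. If the roots coincide, every step is an equality. ∎

For $w\in\mathbb C^d$, let $\sigma_i(w)$ be the complete homogeneous symmetric polynomial of degree $i$. Define $F_m(w)$ by
$$F(x)=\sum_{m\ge0}F_m(w)x^m=(1-x)^{-d-1}\prod_j(1-w_jx)^{-1}. \tag{9}$$
For $t\ge d$, set $\gamma_t=\big(\binom td/\binom{t+d}d\big)^{1/2}$ and
$$\mathcal R_t(w)=\frac{F_{t-d}(w)}{\binom td}\prod_j(1-w_j)=\prod_j(1-w_j)\sum_{i=0}^{t-d}\sigma_i(w)\frac{\binom{t-i}d}{\binom td}. \tag{10}$$
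Then $R_t(z):=\mathcal R_t(\bar\zeta_1z,\dots,\bar\zeta_dz)$ is a multiple of $q_Z$ of degree at most $t$.

> **Corollary A.3.** The polynomials $g_t=\gamma_tz^{K-1-t}R_t$, for $d\le t<K$, lie in $W_K(Z)$ and satisfy $\|\sum_tx_tg_t\|^2\le\sum_t|x_t|^2$ for all scalars $x_t$. Consequently $\|R_t\|\le1/\gamma_t$, and
> $$\|\Pi_{W_K(Z)}h\|^2\ge\sum_{t=d}^{K-1}|\langle g_t,h\rangle|^2 .$$
> Equality holds if all points of $Z$ coincide.

*Proof.* Let $p=\prod_j(z-\bar\zeta_j)$. The quotient of $z^{t+d}$ by $p$ is $v_t=\sum_{i\le t}\sigma_i(\bar\zeta)z^{t-i}$. The remainder has degree below $d$, so it does not contribute to $\|\cdot\|_{(d)}$.

Put $n_t=((t+d)^{\underline{2d}})^{1/2}$ and $A_t=p\,v_t^{(d)}/n_t$. Lemma A.2 applied to $v=\sum_t x_tv_t/n_t$ gives $\|\sum_t x_tA_t\|^2\le\sum_t|x_t|^2$. By (10), $z^{K-1}A_t(1/z)=g_t$, and reversing coefficients preserves norms. This proves the first inequality, and the last one follows by taking adjoints.

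If the points coincide, the $g_t$ are $K-d$ orthonormal vectors in a space of dimension $K-d$. ∎

### A.3 Proof of Theorem 3.2

**Summary.** We minimize each term of the Bessel bound separately.

> **Lemma A.4.** If $|w_j|\le\rho<1$ for all $j$, then $|\mathcal R_t(w)|\ge\mathcal R_t(\rho,\dots,\rho)>0$ for all $t\ge d$.

*Proof.* Define $G^j(x)=\sum_mG^j_mx^m=(1-x)F(x)/(1-w_jx)$. Differentiating (9) gives $(1-x)F'=(d+1)F+\sum_jw_jG^j$. Hence $F_0=G^j_0=1$, and for $m\ge1$,
$$mF_m=(m+d)F_{m-1}+\sum_jw_jG^j_{m-1},\qquad G^j_m=w_jG^j_{m-1}+F_m-F_{m-1}.$$

Suppose $F_{m-1}\ne0$. Put $\xi^j_{m-1}=G^j_{m-1}/F_{m-1}$ and $y_j=w_j\xi^j_{m-1}$. Let $y$ be the mean of the $y_j$, and let $r^2$ be the mean of the $|y_j|^2$, so that $|y|\le r$. If $r<1$, then $D:=m+d+d\,y$ is nonzero and
$$\frac{F_m}{F_{m-1}}=\frac Dm,\qquad \xi^j_m=\frac{d+d\,y+m\,y_j}{D}. \tag{11}$$
Let $s_m^2$ be the mean of $|\xi^j_m|^2$ over $j$. Then $|D|^2s_m^2=|d+(m+d)y|^2+m^2(r^2-|y|^2)$, which rearranges to
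$$|D|^2(1-s_m^2)=(m^2+2md)(1-r^2)+2md\,(r^2-|y|^2). \tag{12}$$

Use stars for the same quantities at $w=(\rho,\dots,\rho)$. There all the $\xi^j_m$ are equal and lie in $(0,1]$, so $y^*=r^*=\rho s^*_{m-1}<1$.

We claim that $F_m\neq0$ and $s_m\le s_m^*$ for all $m$. This holds at $m=0$. If it holds at $m-1$, then $r\le r^*$, and so $0<|D|\le D^*$. By (12),
$$1-s_m^2\ge\frac{(m^2+2md)(1-r^{*2})}{D^{*2}}=1-s_m^{*2},$$
which proves the claim.

By (11), it follows that $|F_m/F_{m-1}|\le F_m^*/F_{m-1}^*$. So $|\mathcal R_t(w)|/\mathcal R_t^*$ is nonincreasing in $t$. By dominated convergence in (10), both $\mathcal R_t(w)$ and $\mathcal R_t^*$ tend to $1$ as $t\to\infty$. The ratio is therefore always at least $1$. ∎

*Proof of Theorem 3.2.* Enlarging the spectrum if needed, assume $|Z|=d$. Since $\langle g_t,h^\rho\rangle=g_t(\rho)$, Lemma A.1, Corollary A.3 and Lemma A.4 bound the error from below by
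$$\sum_{t=d}^{K-1}\gamma_t^2\,\rho^{2(K-1-t)}\,\mathcal R_t(\rho,\dots,\rho)^2. \tag{13}$$
This is the right side of (4).

By the equality case of Corollary A.3, (13) equals $\|\Pi_{W_K(Z)}h^\rho\|^2$ for $Z=\{1,\dots,1\}$. The orthogonal complement of that space in $\mathbb C^K$ consists of the polynomials in $t$ of degree below $d$. These are the kernels of a Jordan block, so the bound is attained. Lemma A.1 gives the claim about HRUs.

For (5), fix $k$ and put $t=K-1-k$. Then $\gamma_t^2\to e^{-\alpha^2}$. By (10),
$$\mathcal R_t(\rho,\dots,\rho)=\mathbb E\prod_{i<d}\Big(1-\frac X{t-i}\Big)_+,$$
where $X$ is negative binomial with mean $d\rho/(1-\rho)$ and variance $O(d)$. Thus $X/\sqrt K\to\alpha\rho/(1-\rho)$ in probability, and the expectation tends to $e^{-\alpha^2\rho/(1-\rho)}$. The corresponding term of (13) is at most $\rho^{2k}$ and tends to $\rho^{2k}e^{-\tau\alpha^2}$. Dominated convergence gives (5). ∎

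### A.4 Proof of Theorem 3.1

**Summary.** Lemma A.5 constructs bounded polynomials that vanish on clustered frequencies. Lemma A.6 shows that vanishing on diffuse frequencies costs nothing in the limit. We then combine the two.

For multisets $Z_K\subset\mathbb T$, we write $Z_K\rightsquigarrow\nu$ if $K^{-1/2}\sum_{\zeta\in Z_K}\delta_\zeta$ converges weakly to the finite measure $\nu$. In the two lemmas, $d=|Z_K|=O(\sqrt K)$.

> **Lemma A.5.** Let $Z_K\rightsquigarrow\nu$ with $\nu$ purely atomic. Let $\lambda>0$ and $\kappa>\nu(\mathbb T)/\lambda$. Then there are multiples $Q_K$ of $q_{Z_K}$, of degree at most $\lambda K$, such that $\sup_{\mathbb T}|Q_K|\le1+o(1)$ and $Q_K\to S[\kappa\nu/2]$ in $H^2$.

*Proof.* Let $r=1-\kappa/\sqrt K$ and
$$B_K(z)=\prod_{\zeta\in Z_K}\frac{1+r}2\cdot\frac{1-\bar\zeta z}{1-r\bar\zeta z}.$$
Each factor has modulus at most $1$ on the closed disc. Locally uniformly in the open disc, its logarithm is $-\frac{1-r}2\frac{\zeta+z}{\zeta-z}+O(1/K)$. Hence $B_K\to S[\kappa\nu/2]$ locally uniformly, and so weakly in $H^2$. The limit is inner and has norm $1\ge\|B_K\|$, so the convergence holds in norm.

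Setting $x=r$ in (9) gives
$$B_K=\Big(\frac{1+r}2\Big)^d\sum_{t\ge d}p_tR_t,\qquad p_t=\binom td(1-r)^{d+1}r^{t-d}.$$
Let $Q_K$ be the part of this sum with $t\le\lambda K$.

For $t>\lambda K$, the ratio $d/(t(1-r))$ stays below a constant less than $1$ once $K$ is large. The Chernoff bound for the binomial law then gives $p_t\le e^{-c_0t/\sqrt K}$ with $c_0>0$. Also $\sup_{\mathbb T}|R_t|\le\sqrt{t+1}/\gamma_t$ by Corollary A.3, and $\gamma_t$ is bounded below on this range. The discarded terms therefore sum to $o(1)$ uniformly on $\mathbb T$. ∎

> **Lemma A.6.** Let $Z_K\rightsquigarrow\nu$, where $\nu$ has no atom, and let $\lambda>0$. Then there are multiples $P_K$ of $q_{Z_K}$, of degree below $\lambda K$, such that $P_K\to1$ in $H^2$.

*Proof.* Let $N=\lfloor\lambda K/6\rfloor$.

**Separating the points.** If $\deg P<6N$ and $P(\zeta)=0$ with $|\zeta|=1$, then each coefficient of $P/(z-\zeta)$ has modulus at most $\sum_t|P_t|$. So $\|P/(z-\zeta)\|\le6N\|P\|$. Moving $d$ such roots along $\mathbb T$, by at most $K^{-2}$ each, therefore changes $P$ by at most
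$$\big((1+6N/K^2)^d-1\big)\|P\|=o(1)\|P\|.$$
We may thus assume that the points $x_j=\bar\zeta_j$ are at mutual distance at least $K^{-3}$.

**Localizing in frequency.** Let $f_t=\sum_jc_jx_j^t$ satisfy $|f_t|\le1$ for $0\le t<3N$. Lagrange interpolation gives $|c_j|\le(2K^3)^d=e^{o(K)}$.

Fix $\varepsilon>0$. Cut $\mathbb T$ into a fixed number of equal arcs $I$, and let $I^+$ be the union of $I$ and its two neighbours. Since $\nu$ has no atom, we can take the arcs so short that, for large $K$, each $I^+$ contains at most $n=\lceil\varepsilon\sqrt K\rceil$ of the $x_j$.

Let $\chi_I$ be the convolution of the indicator of $I$ with the probability density proportional to $\cos^{2N}(\theta/2)$. These are trigonometric polynomials of degree at most $N$, with coefficients $\chi_{I,k}$ of modulus at most $1$. They sum to $1$, and $0\le\chi_I\le e^{-c_1K}$ outside $I^+$ for some $c_1>0$. Define
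$$f^I_t=\sum_{x_j\in I^+}\chi_I(x_j)\,c_jx_j^t .$$
Since $|c_j|\le e^{o(K)}$, we have, uniformly in $t$ and $f$,
$$f^I_t=\sum_{|k|\le N}\chi_{I,k}f_{t+k}+o(1),\qquad \sum_If^I_t=f_t+o(1).$$
In particular, $|f^I_t|\le2N+2$ for $N\le t<2N$.

**Bounding the growth.** Let $y_1,\dots,y_n\in\mathbb T$. By Newton's interpolation formula, the remainder of $x^m$ modulo $\prod_j(x-y_j)$ is
$$\sum_{k<n}\sigma_{m-k}(y_1,\dots,y_{k+1})\prod_{j\le k}(x-y_j).$$
The moduli of its coefficients sum to at most $\sum_k\binom mk2^k\le3^m$. So any combination $g$ of the sequences $(y_j^i)_i$ satisfies $|g_m|\le3^m\max_{i<n}|g_i|$.

Let $s=\lfloor N/n\rfloor$. Write any $t\in[3N,6N)$ as $t_0+ms$, with $N\le t_0<N+s$ and $m\le10n$. The times $t_0+is$ with $i<n$ lie in $[N,2N)$. Taking $g_i=f^I_{t_0+is}$ gives $|f^I_t|\le3^{10n}(2N+2)$. Summing over $I$ gives $|f_t|\le e^{12\varepsilon\sqrt K}$ for large $K$. By homogeneity, all coefficients $c_j$ satisfy
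$$\sum_{t<6N}|f_t|^2\le e^{25\varepsilon\sqrt K}\sum_{t<3N}|f_t|^2. \tag{14}$$

**Comparing determinants.** Let $\Gamma_T$ be the Gram matrix of the $d$ sequences $(x_j^t)_{t<T}$, and let $V_T$ be their span in $\mathbb C^T$. By the matrix determinant lemma, $\det\Gamma_{T-1}/\det\Gamma_T$ is the squared distance from the last coordinate vector to $V_T$. The map $f_t\mapsto\overline{f_{T-1-t}}$ preserves $V_T$, so the first coordinate vector is at the same distance. Hence
$$\frac{\det\Gamma_{T-1}}{\det\Gamma_T}=e_T:=\|\Pi_{W_T(Z_K)}1\|^2,$$
and $e_T$ is nondecreasing in $T$. By (14),
$$e_{6N}^{\,3N}\ge\prod_{T=3N+1}^{6N}e_T=\frac{\det\Gamma_{3N}}{\det\Gamma_{6N}}\ge e^{-25\varepsilon d\sqrt K}.$$
Since $d\sqrt K=O(N)$ and $\varepsilon$ is arbitrary, $e_{6N}\to1$. Take $P_K=\Pi_{W_{6N}(Z_K)}1$, for which $\|1-P_K\|^2=1-e_{6N}$. ∎

*Proof of Theorem 3.1.*

**Lower bound.** Let $Z_K$ be the spectra of models whose errors are within $o(1)$ of $E_{K,d}(h)$. Pass to a subsequence along which the errors tend to their lower limit and $Z_K\rightsquigarrow\nu$. Then $a_\zeta=\nu(\{\zeta\})$ is a profile with $|a|\le\alpha$. Consider the closed subspace
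$$\mathcal M=\{g\in H^2:\ \mathrm{dist}(g,W_K(Z_K))\to0\}.$$
We claim that $\Theta_aH^2\subset\mathcal M$. If $\nu$ has no atom, Lemma A.6 with $\lambda=\frac12$ shows that $\mathcal M$ contains every $z^k$, and the claim follows.

Otherwise, fix an atom $\zeta$ and $0<\eta<\frac14$. Write $\nu=a_\zeta\delta_\zeta+\nu'+\nu''$, where $\nu'$ consists of the other atoms and $\nu''$ has no atom. We can split $Z_K$ into three multisets converging to these three measures. Indeed, each atom $\zeta'$ lies in shrinking arcs that contain $(a_{\zeta'}+o(1))\sqrt K$ points. We select these points for a slowly increasing number of atoms, and the remaining points converge to $\nu''$.

Choose three polynomials, one for each part:

- the first by Lemma A.5, with $\lambda=1-3\eta$ and $\kappa=a_\zeta/(1-4\eta)$;
- the second by Lemma A.5, with $\lambda=\eta$ and $\kappa=(\alpha+1)/\eta$;
- the third by Lemma A.6, with $\lambda=\eta$.

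Their product is a multiple of $q_{Z_K}$ of degree at most $(1-\eta)K$. All three factors converge in $H^2$, and the first two are uniformly bounded. The product therefore converges in $H^2$ to $S[\mu_{\zeta,\eta}]$, where
$$\mu_{\zeta,\eta}=\frac{a_\zeta^2}{2(1-4\eta)}\,\delta_\zeta+\frac{\alpha+1}{2\eta}\,\nu' .$$
There is room in the degree to multiply by any fixed $z^k$, so $S[\mu_{\zeta,\eta}]H^2\subset\mathcal M$.

By Beurling's theorem, the closed span of these subspaces over all $\zeta$ and $\eta$ is $S[\mu]H^2$, for a measure $\mu$ lying below every $\mu_{\zeta,\eta}$. Such a measure is carried by the atoms of $\nu$, and $\mu(\{\zeta\})\le a_\zeta^2/2$ for each of them. So $S[\mu]$ divides $\Theta_a$, which proves the claim.

Let $g=\Pi_{\Theta_aH^2}h$, and choose $g_K\in W_K(Z_K)$ with $g_K\to g$. If $g\neq0$, then
$$\|\Pi_{W_K(Z_K)}h\|\ge\frac{|\langle h,g_K\rangle|}{\|g_K\|}\longrightarrow\|g\| .$$
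By Lemma A.1, $\liminf E_{K,d}(h)\ge\|\Pi_{\Theta_aH^2}h\|^2$ for this profile $a$.

**Upper bound for one cluster.** Fix $a_1>0$. Let $Z_K$ consist of $(a_1+o(1))\sqrt K$ copies of $1$, and write $\Pi_K=\Pi_{W_K(Z_K)}$ and $\Theta=S[a_1^2\delta_1/2]$. The claim above, whose proof did not use conjugation symmetry, gives $\Pi_Kg\to g$ for $g\in\Theta H^2$.

Split $h^\rho=g+g^\perp$, with $g\in\Theta H^2$ and $g^\perp\perp\Theta H^2$. Then
$$\|\Pi_Kh^\rho\|^2=\|g\|^2+\|\Pi_Kg^\perp\|^2+o(1).$$
By (5), the left side tends to $\Theta(\rho)^2/(1-\rho^2)=\|g\|^2$. Hence $\Pi_Kg^\perp\to0$. The $h^\rho$ span a dense subspace, so $\Pi_K\to0$ strongly on $(\Theta H^2)^\perp$. By rotation, the same holds for a cluster at any point of $\mathbb T$.

**Upper bound in general.** For $\alpha=0$, the zero readout suffices. Otherwise, let $a$ be a finitely supported profile with $|a|<\alpha$. Let $Z_K$ contain $2\lfloor a_\zeta\sqrt K/2\rfloor$ copies of each $\zeta$, so that $|Z_K|\le d$ for large $K$.

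The space $W_K(Z_K)$ lies inside the corresponding space for each single cluster. So $\Pi_{W_K(Z_K)}\to0$ strongly on each $(S[a_\zeta^2\delta_\zeta/2]H^2)^\perp$, and hence on their closed span, which is $(\Theta_aH^2)^\perp$. By Lemma A.1, linear HRUs achieve
$$\limsup_K\ \sum_{t<K}(f_t-h_t)^2\le\|\Pi_{\Theta_aH^2}h\|^2 .$$

Any profile with $|a|\le\alpha$ is an increasing limit of such profiles. The associated subspaces decrease to $\Theta_aH^2$, so their projections converge strongly and the bound extends to $a$. The two bounds give the limit, and show that the profile found in the lower bound is a minimizer. ∎

### A.5 Proof of Theorem 3.3

**Summary.** We derive the odd symmetry of the kernel, then prove matching bounds.

Let $e_\beta(h)$ denote the claimed limit. Both $\sqrt{E^{\rm sym}_{K,d}(h)}$ and $\sqrt{e_\beta(h)}$ are $1$-Lipschitz in $h$, so we may assume that $h$ has finite support. Extend it to $\mathbb Z$ by $h_{-1-t}=-h_t$. Then
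$$\sum_{t\in\mathbb Z}h_te^{-i\omega(t+1/2)}=-2i\,\hat h(\omega). \tag{15}$$

**Lower bound.** By (2), $M$ is invertible with $M^{-1}=\Sigma_zM\Sigma_z$. So $f_t=c^\top M^tb$ is defined on $\mathbb Z$, and
$$f_{-1-t}=c^\top\Sigma_zM^{t+1}\Sigma_zb=-c^\top M^tb=-f_t .$$
The $K\times K$ Toeplitz matrix $T_f=(f_{i-j})=(c^\top M^i\,M^{-j}b)$ has rank at most $d$. If $E$ is the error (3), the odd symmetry of $f-h$ gives $\|T_f-T_h\|_F^2\le2KE$ in Frobenius norm.

The matrix $T_h$ differs in boundedly many entries from a circulant. By (15), the singular values of that circulant are $2|\hat h(2\pi m/K)|$ for $0\le m<K$. Since $|\hat h|$ is continuous, even and $2\pi$-periodic, the squares of the $K-d$ smallest of them sum to $K(2e_\beta(h)+o(1))$. The Eckart–Young theorem gives
$$\sqrt{2KE}\ \ge\ \sqrt{K(2e_\beta(h)+o(1))}-O(1),$$
so $E\ge e_\beta(h)-o(1)$.

**Upper bound.** For $\beta=0$, the zero readout suffices. Otherwise, let $\Omega\subset[0,\pi]$ be a finite union of intervals with $|\Omega|<\beta\pi$, and put $e=\frac2\pi\int_{[0,\pi]\setminus\Omega}\hat h^2$. Choose odd periods $P$ with $P-K\to\infty$ and $P/K\to1$, and let $\omega_m=2\pi m/P$.

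For large $K$, the $P$-periodization of $h$ agrees with $h$ on $[0,K)$. By (15), it equals
$$\frac4P\sum_{0<m<P/2}\hat h(\omega_m)\sin\big((t+\tfrac12)\omega_m\big).$$
Let $f$ be the sum of the terms with $\omega_m\in\Omega$. By (7), it is the kernel of an HRU with a position readout. Its size is $P|\Omega|/\pi+O(1)\le d$.

Let $g^P$ be the sum of the other terms. Its energy over one period is $\frac8P\sum_{\omega_m\notin\Omega}\hat h(\omega_m)^2$, which tends to $2e$. For each fixed $t$,
$$g^P_t\longrightarrow g_t=\frac2\pi\int_{[0,\pi]\setminus\Omega}\hat h(\omega)\sin\big((t+\tfrac12)\omega\big)\,d\omega ,$$
and $\sum_{t<0}g_t^2=e$ by Parseval's identity. By Fatou's lemma, the times $K-P\le t<0$ carry energy at least $e-o(1)$. The rest of the period is $[0,K)$, so the error (3) is at most $e+o(1)$. The infimum of $e$ over such sets $\Omega$ is $e_\beta(h)$. ∎
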